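# A SHORT PROOF OF LOW REGRET IN STRATEGIC BANDITS VIA PREDICTION ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that ranks products by self-reported features must cope with providers who misreport them. Anonymous (2026) showed that, under a reward-minus-fee contract, the regret of the PALinUCB algorithm is polylogarithmic up to a multiple of the optimal arm's incentive to deviate. We give a short, self-contained proof of this theorem. It compares the square loss of each arm's ridge predictions with that of a fixed linear predictor and then applies the triangle inequality in $L^2$. It needs no confidence ellipsoid, no tracking of estimator bias, and no partition of the rounds. The argument also improves the dependence on the relative slack $\kappa$ in an arm's misreporting budget from $\kappa^{-3}$ to $\kappa^{-2}$, and an example shows that the new exponent is optimal.

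## 1 INTRODUCTION

Sellers on a recommendation platform write their own product descriptions, and they gain from being recommended. In the strategic linear contextual bandit model of Kleine Buening et al. (2024), each seller is an arm. The learner sees the features that an arm reports, while the reward depends on its true features.

Anonymous (2026) pay the selected arm its reward minus a fee and run LinUCB with a separate estimator for each arm. Their main theorem (their Theorem 5) bounds the regret under every admissible strategy profile. The difficult step is to show that a suboptimal arm is rarely pulled even when its misreporting budget is almost as large as its gap. Their proof splits the estimation error into bias and noise and controls each separately. It then combines the two estimates over three classes of rounds, defined by two tuned thresholds.

We observe that a suboptimal arm's parameter estimate need not be analyzed at all. To beat an optimistic index of the best arm, its own index must exceed its mean by the gap $\Delta$. But over $N$ expected pulls, least squares keeps the $L^2$ norm of its prediction errors below about $\varepsilon\sqrt N$, where $\varepsilon$ is its budget. The exploration bonuses have norm $\widetilde O(d)$. Therefore
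$$\Delta\sqrt N\le \varepsilon\sqrt N+\widetilde O(d),$$
which bounds $N$ whenever $\varepsilon<\Delta$.

### 1.1 Contributions

- **A simpler proof.** Appendices A–C prove the theorem in full, for the same algorithm and confidence radius, without invoking any result on bandits or online learning. For suboptimal arms we use only the mean and variance of the noise. The only tail bound is Markov's inequality for a scalar quantity attached to the optimal arm.
- **A sharper bound.** The proof gives explicit constants and saves a factor $1/\kappa$. The same saving carries over to the approximate-equilibrium theorem of Anonymous (2026). A two-arm example shows that the resulting order $d^2/\kappa^2$ is tight up to logarithms.

### 1.2 Related Work

**Linear Contextual Bandits** The usual analysis of LinUCB combines a confidence ellipsoid with a log-determinant estimate (Dani et al., 2008; Abbasi-Yadkori et al., 2011). We keep the latter. Our tail bound uses the normal mixture of Robbins (1970); see also de la Peña et al. (2004). Misreporting is a form of misspecification, which can make LinUCB fail in general (Lattimore et al., 2020).

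**Online Regression** Inequality (3) below is one direction of an identity for ridge regression that is implicit in Azoury & Warmuth (2001) and explicit in Zhdanov & Kalnishkan (2011). We prove this direction by Cauchy–Schwarz. Converting online square loss into a bound on prediction error is also an established idea. Abbasi-Yadkori et al. (2012) use it to build confidence sets, and Foster & Rakhlin (2020) use it for contextual bandits, including misspecified ones.

**Bandits With Strategic Arms** Kleine Buening et al. (2024) used per-arm estimators together with an elimination rule to bound regret at equilibrium. The closest work is Anonymous (2026), which contains the only earlier proof of the theorem that we know. Their Lemma 10 is the ridge identity applied to an arm's deviations. We work with the observed rewards instead, so that one inequality covers both bias and noise. The final passage from pull counts to utilities is theirs, and we repeat it for completeness.

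## 2 PROBLEM FORMULATION

We write $[K]=\{1,\dots,K\}$, $\|x\|_V=\sqrt{x^\top Vx}$ and $(x)_+=\max\{x,0\}$. The notation $\widetilde O$ hides logarithmic factors in $T$.

### 2.1 Linear Contextual Bandits

There are $K$ arms and $T$ rounds. Under context $c$, arm $i$ has true feature $x_i^c\in\mathbb R^d$ and mean $\mu_i(c)=\langle\theta^*,x_i^c\rangle$, where $\|x_i^c\|_2,\|\theta^*\|_2\le1$. One arm, labeled $1$, is optimal under every context. For $i\ne1$, let $\underline\Delta_i$ and $\overline\Delta_i$ be the infimum and supremum of $\mu_1(c)-\mu_i(c)$ over $c$. Put $\Delta_{\max}=\max_{i\ne1}\overline\Delta_i\le2$.

In round $t$, under context $c_t$, the learner pulls an arm $i_t$ and observes $r_t=\mu_{i_t}(c_t)+\xi_t$. Let $\mathcal F_t$ contain everything that precedes $\xi_t$, including the current context, reports and selection. The noise is conditionally 1-sub-Gaussian:
$$\mathbb E[e^{\lambda\xi_t}\mid\mathcal F_t]\le e^{\lambda^2/2}\qquad\text{for all }\lambda\in\mathbb R.$$
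In particular, $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E[\xi_t^2\mid\mathcal F_t]\le1$. Contexts are exogenous, so the law of $(c_t)$ is the same under all strategies.

### 2.2 Strategic Arms and Nash Equilibrium

**Strategic Profile.** A strategy $\sigma_i$ maps the history and the current true feature, possibly at random, to a report $x_{t,i}$ with $\|x_{t,i}\|_2\le1$. Each arm has a parameter $\theta_i^*$ with $\|\theta_i^*\|_2\le1$ and a budget $\varepsilon_i\ge0$. The strategy is *admissible* if its deviations
$$\varepsilon_{t,i}:=\langle\theta_i^*,x_{t,i}\rangle-\mu_i(c_t)$$
satisfy $|\varepsilon_{t,i}|\le\varepsilon_i$ in every round.

**Utility Function of Arms.** Given a fee $\eta$ and a profile $\boldsymbol\sigma$, the utility and the deviation incentive of arm $i$ are
$$U_i(\boldsymbol\sigma)=\mathbb E_{\boldsymbol\sigma}\sum_{t:i_t=i}(r_t-\eta)=\mathbb E_{\boldsymbol\sigma}\sum_{t:i_t=i}(\mu_i(c_t)-\eta),$$
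$$\mathrm{Expl}_i(\boldsymbol\sigma)=\sup_{\sigma_i'\text{ admissible}}U_i(\sigma_i',\boldsymbol\sigma_{-i})-U_i(\boldsymbol\sigma).$$

**Definition 1.** *An admissible profile $\boldsymbol\sigma$ is a $\rho$-Nash equilibrium if $\mathrm{Expl}_i(\boldsymbol\sigma)\le\rho$ for every $i$.*

### 2.3 Strategic Regret

The regret is $R_T(\boldsymbol\sigma)=\mathbb E_{\boldsymbol\sigma}\sum_{t=1}^T(\mu_1(c_t)-\mu_{i_t}(c_t))$. As in Anonymous (2026), the fee must leave the optimal arm a profit.

**Assumption 2.** *There are constants $0<g_1\le g_2$ with $g_1\le\mu_1(c)-\eta\le g_2$ for all $c$.*

## 3 LEARNER'S ALGORITHM: PALINUCB

Let $n_t(i)$ count the pulls of arm $i$ before round $t$. The algorithm of Anonymous (2026) forms
$$V_{t,i}=I_d+\sum_{s<t:i_s=i}x_{s,i}x_{s,i}^\top,\qquad \widehat\theta_{t,i}=V_{t,i}^{-1}\sum_{s<t:i_s=i}r_sx_{s,i},$$
and pulls an arm that maximizes
$$\mathrm{UCB}_{t,i}=\langle\widehat\theta_{t,i},x_{t,i}\rangle+\beta_{t,i}\|x_{t,i}\|_{V_{t,i}^{-1}},\qquad \beta_{t,i}=\sqrt{d\log\Big(1+\frac{n_t(i)}d\Big)+2\log(2T)}+1.$$
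Ties may be broken arbitrarily. We set
$$L=d\log(1+T/d),\qquad \overline\beta=\sqrt{L+2\log(2T)}+1,$$
so that $L\ge\log2$ and $\beta_{t,i}\le\overline\beta$.

## 4 THEORETICAL RESULTS

**Theorem 3.** *Let Assumption 2 hold, and let $\varepsilon_i<\underline\Delta_i$ for every $i\ne1$. Put*
$$\kappa_i=1-\frac{\varepsilon_i}{\underline\Delta_i},\qquad B_i=\frac{(\overline\beta+6)^2L}{\kappa_i^2\underline\Delta_i^2}\in\widetilde O\Big(\frac{d^2}{\kappa_i^2\underline\Delta_i^2}\Big).$$
*Under PALinUCB, every admissible profile $\boldsymbol\sigma$ satisfies*
$$\mathbb E_{\boldsymbol\sigma}[T-n_{T+1}(1)]\le\frac{g_2}{g_1}\sum_{i\ne1}B_i+\frac{\mathrm{Expl}_1(\boldsymbol\sigma)}{g_1}$$
*and*
$$R_T(\boldsymbol\sigma)\le\Delta_{\max}\frac{g_2}{g_1}\sum_{i\ne1}B_i+\frac{\Delta_{\max}}{g_1}\mathrm{Expl}_1(\boldsymbol\sigma).$$

Theorem 5 of Anonymous (2026) is this statement with $\widetilde O(d^2/(\kappa_i^3\underline\Delta_i^2))$ in place of $B_i$. It follows because $\kappa_i\le1$. The proof of Theorem 3 is in Appendices A–C.

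**Remark 4.** *The original proof assumes that arm 1 can switch to a strategy with zero deviation. If $\theta_1^*$ is fixed and $\|\theta_1^*\|_2<|\mu_1(c_t)|$, there is no such strategy. Lemma 9 constructs a switch that is always available. If arms may also choose their parameters $\theta_i^*$, as in some examples of Anonymous (2026), then $\mathrm{Expl}_1$ can only grow and Theorem 3 still holds.*

We record two complements, neither of which is needed for Theorem 3. Following Anonymous (2026), call an admissible $\sigma_1$ *non-pessimistic* if, against all admissible opponents and in all rounds, almost surely
$$m_t:=\varepsilon_{t,1}-x_{t,1}^\top V_{t,1}^{-1}\sum_{s<t:i_s=1}\varepsilon_{s,1}x_{s,1}\ge0.$$
Appendix D sharpens their Theorem 7 as follows.

**Corollary 5.** *Under the hypotheses of Theorem 3, every admissible profile with non-pessimistic $\sigma_1$ is a $\rho$-Nash equilibrium for*
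$$\rho=\max\Big\{g_2\sum_{i\ne1}B_i,\ \max_{i\ne1}\big[(g_2-\underline\Delta_i)_++(\overline\Delta_i-g_1)_+\big]B_i\Big\}.$$

Appendix E gives a matching lower bound.

**Proposition 6.** *Let $0<\kappa\le1/4$ and $\kappa^2T\ge2\overline\beta^2$. There are a two-arm instance and an admissible profile with $\underline\Delta_2=\Delta_{\max}=1$, $\kappa_2=\kappa$, $g_1=g_2$ and $\mathrm{Expl}_1(\boldsymbol\sigma)=0$, for which PALinUCB has*
$$R_T(\boldsymbol\sigma)\ge\min\{T/2,\ d^2/(8\kappa^2)\}.$$

Taking $T$ polynomial in $d/\kappa$ shows that neither the exponent of $d$ nor that of $\kappa_i$ in Theorem 3 can be improved.

## 5 CONCLUSION

PALinUCB tolerates misreporting because an arm cannot make its ridge predictions err by much more than its budget in root mean square. Comparing that error directly with the gap proves the regret theorem and gives the optimal dependence on the slack between the two.

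## APPENDIX OVERVIEW

Appendix A bounds the prediction error of an admissible arm. Appendix B turns this into a bound on its pulls, and Appendix C completes the proof of Theorem 3. Appendices D and E prove the two complements.

## A NOTATIONS AND TECHNICAL LEMMAS

In Appendices A and B, fix an admissible profile and an arm $i$, and drop the index $i$ from $x_{t,i}$, $V_{t,i}$ and $\widehat\theta_{t,i}$. Let $\mathcal T=\{t\in[T]:i_t=i\}$ and $N=\mathbb E|\mathcal T|$. Define
$$z_t=\langle\widehat\theta_t,x_t\rangle-\mu_i(c_t),\qquad a_t=\|x_t\|_{V_t^{-1}},\qquad w_t=\frac{a_t^2}{1+a_t^2}.$$
These variables, $\varepsilon_{t,i}$, and the event $\{t\in\mathcal T\}$ are $\mathcal F_t$-measurable. The prediction error $z_t$ is square integrable, since $\|\widehat\theta_t\|_2\le\sum_{s<t}|r_s|$.

We recall the log-determinant estimate. Since $\operatorname{tr}V_t\le d+n_t(i)$, the AM–GM inequality for the eigenvalues gives
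$$\log\det V_t\le d\log(1+n_t(i)/d).\tag{1}$$
For $t\in\mathcal T$ we have $w_t\le\log(1+a_t^2)=\log\det V_{t+1}-\log\det V_t$. Summing,
$$\sum_{t\in\mathcal T}w_t\le L.\tag{2}$$

**Lemma 7.** $\displaystyle\ \mathbb E\sum_{t\in\mathcal T}(1-w_t)z_t^2\le\varepsilon_i^2N+1+L.$

*Proof.* Completing the square in the ridge objective gives
$$F_t(\theta):=\|\theta\|_2^2+\sum_{s\in\mathcal T,\,s<t}(\langle\theta,x_s\rangle-r_s)^2=\min F_t+\|\theta-\widehat\theta_t\|_{V_t}^2.$$
For $t\in\mathcal T$ and any $\theta$, two uses of Cauchy–Schwarz give
$$(z_t-\xi_t)^2=(\langle\widehat\theta_t,x_t\rangle-r_t)^2\le\Big(a_t\|\theta-\widehat\theta_t\|_{V_t}+|\langle\theta,x_t\rangle-r_t|\Big)^2\le(1+a_t^2)\big(F_{t+1}(\theta)-\min F_t\big).$$
Divide by $1+a_t^2$, minimize over $\theta$, and sum. The sum telescopes, because $\min F_1=0$ and $F_{t+1}=F_t$ for $t\notin\mathcal T$. Hence
$$\sum_{t\in\mathcal T}(1-w_t)(z_t-\xi_t)^2\le\min F_{T+1}\le F_{T+1}(\theta_i^*)\le1+\sum_{t\in\mathcal T}(\varepsilon_{t,i}-\xi_t)^2.\tag{3}$$
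Take expectations. The terms linear in $\xi_t$ vanish, leaving
$$\mathbb E\sum_{t\in\mathcal T}(1-w_t)z_t^2\le1+\mathbb E\sum_{t\in\mathcal T}\varepsilon_{t,i}^2+\mathbb E\sum_{t\in\mathcal T}w_t\xi_t^2.$$
The middle term is at most $\varepsilon_i^2N$ by admissibility. The last is at most $L$, by $\mathbb E[\xi_t^2\mid\mathcal F_t]\le1$ and (2). □

## B PULL-COUNT BOUND

Let $J_t=\mathbf 1\{\mathrm{UCB}_{t,1}<\mu_1(c_t)\}$. Call a profile *optimistic* if $\mathbb EJ_t\le1/(2T)$ for every $t\in[T]$.

**Lemma 8.** *Under an optimistic admissible profile, each arm $i\ne1$ with $\varepsilon_i<\underline\Delta_i$ has $N\le B_i$.*

*Proof.* If $t\in\mathcal T$ and $J_t=0$, then $\mathrm{UCB}_{t,i}\ge\mathrm{UCB}_{t,1}\ge\mu_i(c_t)+\underline\Delta_i$, so $\underline\Delta_i\le|z_t|+\overline\beta a_t$. Multiplying by $\sqrt{1-w_t}$ gives
$$\underline\Delta_i\sqrt{1-w_t}\le\sqrt{1-w_t}\,|z_t|+\overline\beta\sqrt{w_t}.$$
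Since $\sqrt{1-w_t}\ge1-\sqrt{w_t}$ and $\underline\Delta_i\le2$, it follows that for every $t\in\mathcal T$,
$$\underline\Delta_i\le\sqrt{1-w_t}\,|z_t|+(\overline\beta+2)\sqrt{w_t}+2J_t.$$
Apply the triangle inequality for the seminorm $f\mapsto(\mathbb E\sum_{t\in\mathcal T}f_t^2)^{1/2}$. Lemma 7, inequality (2) and optimism bound the three terms in turn:
$$\underline\Delta_i\sqrt N\le\sqrt{\varepsilon_i^2N+1+L}+(\overline\beta+2)\sqrt L+\sqrt2\le\varepsilon_i\sqrt N+(\overline\beta+6)\sqrt L.$$
The last step holds because $L\ge1/2$ makes both $\sqrt{1+L}$ and $\sqrt2$ at most $2\sqrt L$. As $N\le T$ is finite and $\underline\Delta_i-\varepsilon_i=\kappa_i\underline\Delta_i$, rearranging proves the claim. □

## C PROOF OF THEOREM 3

The optimal arm can secure optimism by reporting along a single direction.

**Lemma 9.** *For every admissible profile $\boldsymbol\sigma$, there is an admissible $\widetilde\sigma_1$ such that $\widetilde{\boldsymbol\sigma}=(\widetilde\sigma_1,\boldsymbol\sigma_{-1})$ is optimistic.*

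*Proof.* Write $\theta_1^*=\|\theta_1^*\|_2\,u$ with $u$ a unit vector, and put $M=\min\{1,\|\theta_1^*\|_2+\varepsilon_1\}$. Admissibility of $\sigma_1$ implies $|\mu_1(c_t)|\le M$ almost surely, and by exogeneity this holds under every profile. Let $\widetilde\sigma_1$ report $y_tu$, where $y_t=\mu_1(c_t)/M\in[-1,1]$, with $y_t=0$ if $M=0$. This is admissible, since $|\varepsilon_{t,1}|=(M-\|\theta_1^*\|_2)|y_t|\le\varepsilon_1$.

Fix $t$. Under $\widetilde{\boldsymbol\sigma}$, set
$$v=1+\sum_{s<t:i_s=1}y_s^2,\qquad S=\sum_{s<t:i_s=1}y_s\xi_s.$$
Then $V_{t,1}u=vu$ and $\widehat\theta_{t,1}=(M+(S-M)/v)\,u$. Since $M\le1\le v$,
$$\mathrm{UCB}_{t,1}-\mu_1(c_t)=\frac{y_t(S-M)}v+\frac{\beta_{t,1}|y_t|}{\sqrt v}\ge\frac{|y_t|}{\sqrt v}\Big(\beta_{t,1}-1-\frac{|S|}{\sqrt v}\Big).$$
As $v=\det V_{t,1}$, inequality (1) gives $(\beta_{t,1}-1)^2\ge\log v+2\log(2T)$. Thus $J_t=1$ forces $Z>2T$, where
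$$Z:=\frac{e^{S^2/(2v)}}{\sqrt v}=\int_{\mathbb R}\ \prod_{s<t:i_s=1}e^{\lambda y_s\xi_s-\lambda^2y_s^2/2}\ \frac{e^{-\lambda^2/2}}{\sqrt{2\pi}}\,d\lambda.$$
For each $\lambda$, the product has expectation at most $1$, by the sub-Gaussian bound and successive conditioning. Hence $\mathbb EZ\le1$ by Tonelli's theorem, and Markov's inequality gives $\mathbb EJ_t\le1/(2T)$. □

*Proof of Theorem 3.* Let $U^{\mathrm{full}}=\mathbb E\sum_{t=1}^T(\mu_1(c_t)-\eta)$, which does not depend on the profile. For any profile $\boldsymbol\tau$,
$$U^{\mathrm{full}}-U_1(\boldsymbol\tau)=\mathbb E_{\boldsymbol\tau}\sum_{t:i_t\ne1}(\mu_1(c_t)-\eta),\tag{4}$$
and every summand lies in $[g_1,g_2]$. Take $\widetilde{\boldsymbol\sigma}$ from Lemma 9. Then
$$\begin{aligned}g_1\,\mathbb E_{\boldsymbol\sigma}[T-n_{T+1}(1)]&\le U^{\mathrm{full}}-U_1(\boldsymbol\sigma)\\&\le U^{\mathrm{full}}-U_1(\widetilde{\boldsymbol\sigma})+\mathrm{Expl}_1(\boldsymbol\sigma)\\&\le g_2\sum_{i\ne1}B_i+\mathrm{Expl}_1(\boldsymbol\sigma),\end{aligned}$$
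where the last step applies Lemma 8 to $\widetilde{\boldsymbol\sigma}$. This is the first bound. The second follows because each round with $i_t\ne1$ costs at most $\Delta_{\max}$. □

## D PROOF OF COROLLARY 5

We first show that every admissible profile with non-pessimistic $\sigma_1$ is optimistic. Fix $t$, and write $V=V_{t,1}$, $x=x_{t,1}$ and $S=\sum_{s<t:i_s=1}\xi_sx_{s,1}$. Substituting $r_s=\langle\theta_1^*,x_{s,1}\rangle-\varepsilon_{s,1}+\xi_s$ into $\widehat\theta_{t,1}$ gives
$$\mathrm{UCB}_{t,1}-\mu_1(c_t)=m_t+x^\top V^{-1}(S-\theta_1^*)+\beta_{t,1}\|x\|_{V^{-1}}\ge\|x\|_{V^{-1}}\big(\beta_{t,1}-1-\|S\|_{V^{-1}}\big).$$
By (1), $J_t=1$ forces $Z:=(\det V)^{-1/2}\exp(\|S\|_{V^{-1}}^2/2)>2T$. As in Abbasi-Yadkori et al. (2011), $Z$ is the average of
$$\prod_{s<t:i_s=1}\exp\big(\langle\lambda,x_{s,1}\rangle\xi_s-\langle\lambda,x_{s,1}\rangle^2/2\big)$$
over $\lambda\sim\mathcal N(0,I_d)$. So $\mathbb EZ\le1$, and Markov's inequality gives optimism.

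No strategy earns arm 1 more than $U^{\mathrm{full}}$. Hence (4) and Lemma 8 give $\mathrm{Expl}_1(\boldsymbol\sigma)\le g_2\sum_{i\ne1}B_i$.

If an arm $i\ne1$ deviates, the profile remains optimistic. The arm therefore has at most $B_i$ expected pulls both before and after deviating. Its mean payment per pull lies in $[g_1-\overline\Delta_i,\ g_2-\underline\Delta_i]$, so both utilities lie in
$$\big[-(\overline\Delta_i-g_1)_+B_i,\ (g_2-\underline\Delta_i)_+B_i\big].$$
The length of this interval bounds $\mathrm{Expl}_i(\boldsymbol\sigma)$. □

## E NEGATIVE RESULT: PROOF OF PROPOSITION 6

Let $e_1,\dots,e_d$ be the standard basis. Take a single context, no noise, $\eta=0$, $\theta^*=e_1$, and true features $\kappa e_1$ and $(\kappa-1)e_1$. The gap is $1$, and $g_1=g_2=\kappa$.

Give arm 1 the fixed parameter $\theta_1^*=\kappa e_1$ and budget $\varepsilon_1=0$. Its only admissible report is $e_1$, so $\mathrm{Expl}_1=0$. Give arm 2 the parameter $\theta_2^*=0$ and budget $\varepsilon_2=1-\kappa$, which makes every report in the unit ball admissible. Let it cycle through $e_1,-e_1,\dots,e_d,-e_d$, advancing after each of its pulls.

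Suppose arm 2 has been pulled $n$ times and currently reports $\pm e_j$. Its design matrix is diagonal, with $j$th entry at most $2+n/d$. Completed pairs cancel in its estimator and its reward is negative, so its prediction is zero at $e_j$ and positive at $-e_j$. Therefore
$$\mathrm{UCB}_{t,2}\ge\beta_{t,2}/\sqrt{2+n/d}.$$

The regret of a run equals the number of pulls of arm 2. Suppose this number is at most $T/2$. Let $t$ be the last round in which arm 1 is pulled, and let $n=n_t(2)$. Then $1+n_t(1)\ge T/2$, so
$$\mathrm{UCB}_{t,2}\le\mathrm{UCB}_{t,1}\le\kappa+\overline\beta\sqrt{2/T}\le2\kappa.$$
It follows that $\beta_{t,2}^2\le4\kappa^2(2+n/d)$. Since $\beta_{t,2}\ge1$ and $\kappa\le1/4$, this forces $n\ge2d$. Consequently
$$d\le d\log3\le\beta_{t,2}^2\le8\kappa^2n/d,$$
and so $n\ge d^2/(8\kappa^2)$. □
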